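# Opportunistic Scheduling in Correlated Networks: The Mini-Slot Cost of Multi-User Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed scheduling of $K$ users whose capacities are jointly Gaussian, with known nonnegative means and a known, arbitrary covariance matrix. Each user sees only its own capacity and contends in one of $l$ carrier-sensing mini-slots. A collision wastes the slot. For i.i.d. users, a number of mini-slots independent of $K$ is known to select the strongest user with probability close to one. We determine the cost of correlation.

When $l\to\infty$ and $l=o(\log K)$, the best threshold scheme attains, in the worst case, a fraction $(1+o(1))\sqrt{l/(\pi\log K)}$ of the centralized capacity. For large $K$ and every $1\le l\le\log K$, the order $\sqrt{l/\log K}$ holds both for threshold schemes and for arbitrary local rules. As $K\to\infty$, the worst-case fraction tends to one if and only if $l/\log K\to\infty$. The obstruction is a single Gaussian factor common to all users. In particular, for identically distributed users with a fixed pairwise correlation in $(0,1)$ and a fixed $l$, the distributed capacity stays bounded, while the centralized capacity grows like $\sqrt{\log K}$.

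## 1 Introduction

Consider $K$ users sharing a fading channel, with one user served in each slot. A central scheduler can serve the strongest user, but it must first collect the channel states. A threshold scheme avoids this step. Each user compares its own capacity with a list of thresholds, and the higher the threshold it passes, the sooner it transmits.

Such schemes work because the largest of many independent capacities is predictable, so the thresholds can be placed where it will fall. Interference at a shared receiver, or common shadowing, moves all capacities together and removes this predictability. In this work we ask how much of the centralized capacity can be guaranteed with $l$ mini-slots when the users are correlated.

### 1.1 Related Work

Qin and Berry [1] showed that, for i.i.d. users, channel-aware ALOHA asymptotically attains a fraction $1/e$ of the centralized throughput. Shah, Mehta and Yim [2] found the optimal common timer rule for i.i.d. users. Its success probability approaches one as the number of mini-slots grows, however large $K$ is.

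Our starting point is the work of Kampeas, Cohen and Gurewitz [3]. They model MIMO capacities as independent Gaussian variables and use a point process approximation to treat unequal means and variances, as well as the capture effect. For identical users, they propose a carrier-sensing scheme that approaches the centralized capacity, and evaluate it with about $(\log K)^2$ mini-slots. We keep their Gaussian model and their access mechanism, and remove independence.

Correlated channels have been studied for particular models. Lu and Duel-Hallen [4] observed in simulations that strongly correlated shadowing removes the benefit of a channel-aware sensing policy. Isaac and Mehta [5] designed a splitting algorithm for correlated users, which relies on collision feedback. It is also classical that exceedances of strongly dependent Gaussian sequences need not be asymptotically Poisson [6, Ch. 6]. We know of no earlier capacity guarantee for general covariance matrices in the mini-slot model, and of no converse covering all local rules.

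A logarithmic number of rounds is familiar from contention resolution with an unknown number of contenders [7], [8]. That analogy guides our analysis, since a common factor makes the number of users above a threshold unpredictable. In contention resolution, however, any winner will do. Here a collision is trivially avoided by designating one user, and the difficulty is to obtain a strong winner.

### 1.2 Main Contribution

All our results concern jointly Gaussian capacities with nonnegative means and known statistics.

First, we give a threshold algorithm for every covariance matrix. It loses at most an $O(\sqrt{\log K/l})$ fraction of the centralized capacity.

Second, we bound the distributed capacity of heterogeneous users who are independent given a common factor, on which they all depend positively. The bound has no explicit dependence on $K$. It covers arbitrary local rules and receivers with capture.

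Third, we determine the worst-case ratio of distributed to centralized capacity. For threshold schemes we find its order when $l\le\log K$, the order of its distance from one when $\log K\le l\le\sqrt K$, and its exact asymptotics $\sqrt{l/(\pi\log K)}$ when $1\ll l\ll\log K$. In the last regime, no network is asymptotically worse than a suitable one with zero means and equal correlations. For arbitrary local rules we obtain the same order when $l\le\log K$, and the same critical scale $l\asymp\log K$.

Section 2 gives the model and tools. Section 3 presents the algorithm. Section 4 treats users with a common factor, and Section 5 treats the worst case. Section 6 concludes.

## 2 Preliminaries

A *network* is a Gaussian vector of capacities $(C_1,\dots,C_K)$, not identically zero, with means $\mu_i\ge0$. It is drawn independently in each slot. Put $\sigma^2=\max_i\operatorname{Var}C_i$. A central scheduler, which may leave the slot idle, obtains
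$$C^*=E\max_i C_i^+ .$$

In a *scheme* with $l$ mini-slots, user $i$ chooses $T_i\in\{1,\dots,l,\infty\}$ as a function of $C_i$ and of independent private randomness. The value $\infty$ means silence. The rules may differ between users and may depend on the law of the network.

The users with the smallest finite $T_i$ transmit, and all others sense the carrier and defer. If exactly one user $W$ transmits, it *wins* and the reward is $C_W$. Otherwise the reward is zero. In a *threshold scheme*, each $T_i$ is nonincreasing in $C_i$ for every value of the private randomness.

Let $D_l$ and $D_l^{\rm th}$ be the suprema of the expected reward over all schemes and over threshold schemes. We study
$$R(K,l)=\inf\frac{D_l}{C^*},\qquad R^{\rm th}(K,l)=\inf\frac{D_l^{\rm th}}{C^*},$$
where the infima are over all networks of $K$ users.

Silencing users with negative capacity preserves the threshold property and removes no positive reward. Hence, when constructing schemes, we may count the reward as $C_W^+$.

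Logarithms are natural, and $L=\log K$. The standard normal density is $\phi$, and $\phi_0=\phi(0)=1/\sqrt{2\pi}$. The letters $c$ and $A$ denote positive absolute constants, which may change from line to line. Designating a single user gives
$$C^*\ge D_l\ge D_l^{\rm th}\ge\max\{\max_i\mu_i,\ \phi_0\sigma\}.\tag{1}$$

### 2.1 Gaussian Maxima

We use three standard facts. See [9] for the first two and [6] for the third.

**(G1) Concentration.** If $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $Ee^{t(f-Ef)}\le e^{\lambda^2t^2/2}$ for all real $t$. Consequently $\operatorname{Var}f\le\lambda^2$ and $\|f-Ef\|_4\le A\lambda$. For $N$ such functions,
$$E\max_k f_k\le\max_k Ef_k+\lambda\sqrt{2\log N}.$$
This applies with $\lambda=\sigma$ to $\max_i C_i$ and to $\beta^{-1}\log\sum_i e^{\beta C_i}$, for $\beta>0$.

**(G2) Sudakov's inequality.** If $X_1,\dots,X_N$ are centered and jointly Gaussian, and $\|X_i-X_k\|_2\ge\varepsilon$ for $i\ne k$, then $E\max_iX_i\ge c\varepsilon\sqrt{\log N}$.

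**(G3) Extreme values.** Let $Y_{(1)}\ge Y_{(2)}$ be the two largest of $K$ independent standard normal variables. Then $EY_{(1)}\sim\sqrt{2L}$, and $Y_{(1)}-b_K\to0$ in probability for some constants $b_K\sim\sqrt{2L}$. Moreover, $\sqrt{2L}\,(Y_{(1)}-Y_{(2)})$ converges in distribution to an exponential variable of mean one.

### 2.2 The Exponential Race

Our schemes break ties by the classical Gumbel-max device, which is equivalent to a race of exponential clocks. Exponential back-off times are used in a related way in [10].

Fix real numbers $x_1,\dots,x_n$, with $n\ge2$. Let $S_i=x_i+G_i$, where the $G_i$ are independent standard Gumbel variables, so that $e^{-G_i}$ is exponential with mean one. Let $I$ be the index of the largest score, and let $\Gamma$ be the gap between the two largest scores. Put
$$F=\log\sum_i e^{x_i},\qquad \zeta=e^{F-S_I}.$$

**Claim 1.**

(a) *$\Pr(I=i)=e^{x_i-F}$, and $\zeta$ is exponential with mean one and independent of $I$.*

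(b) *For $\delta\ge0$, $\Pr(\Gamma>\delta\mid I,\zeta)\ge\exp\{-\zeta(e^\delta-1)\}$. Hence $\Pr(\Gamma>\delta\mid I)\ge e^{-\delta}$.*

(c) *$Ex_I\ge\max_i x_i-\log n$.*

*Proof.* The variables $e^{-S_i}$ are independent exponential times with rates $e^{x_i}$. This gives (a).

The first clock rings at time $\zeta e^{-F}$. The gap exceeds $\delta$ if no other clock rings by time $e^\delta\zeta e^{-F}$. The other clocks have total rate at most $e^F$, so memorylessness gives the first bound in (b). Averaging over $\zeta$ gives the second.

Finally, $F-Ex_I$ is the entropy of $I$, which is at most $\log n$, and $F\ge\max_i x_i$. This gives (c). ∎

## 3 Distributed Algorithm

Define
$$l_*=1+\frac{\sigma\log(K+1)}{C^*}.$$
By (1), $l_*\le1+\sqrt{2\pi}\log(K+1)$ in every network. A number of mini-slots of order $l_*$ always suffices.

**Proposition 1.** *For every network and every $l\ge1$,*
$$D_l^{\rm th}\ge\Big(1-A\sqrt{l_*/l}\Big)C^*,\tag{2}$$
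$$D_l^{\rm th}\ge c\min\Big\{C^*,\ \frac{l\,(C^*)^2}{\sigma\log(K+1)}\Big\}.\tag{3}$$

We first describe the algorithm, then bound its collision loss, and finally reduce the number of mini-slots.

### 3.1 Scores and Bins

Add a fictitious user with $C_0=0$, who never transmits. Fix $\beta>0$ and give user $i$ the score $S_i=\beta C_i+G_i$, for $0\le i\le K$. We use the notation of Section 2.2 conditionally on the capacities. Put
$$b=\beta\sigma+1,\qquad \Psi(t)=\frac12-\frac1\pi\arctan\frac{t-ES_I}{b},$$
where $ES_I$ is the unconditional mean. User $i\ge1$ chooses
$$T_i=\lceil l\,\Psi(S_i)\rceil .$$
Since $\Psi$ is decreasing, this is a threshold scheme. A large $\beta$ favors strong users, but it also spreads the top score over a wider range, which the bins must cover.

### 3.2 Throughput Analysis

**Claim 2.** *The expected reward of this scheme is at least*
$$C^*-\frac{\log(K+1)}{\beta}-A\,\frac bl\,C^*.$$

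*Proof.* Let
$$\xi=\frac{S_I-ES_I}{b},\qquad d=\frac{\pi b}{l}\big(1+(|\xi|+1)^2\big).$$
Since $b\ge1$, we have $|\Psi'|\ge1/(ld)$ on $[S_I-1,S_I]$. Call the slot *good* if $d\le1$ and $\Gamma>d$. In a good slot, $l\Psi(S_k)\ge l\Psi(S_I)+1$ for every $k\ne I$. The reward is therefore at least $C_I^+$.

The variable $d$ is determined by the capacities and $\zeta$. If $d\le1$, Claim 1(b) bounds the conditional probability of a bad slot by $\zeta(e^d-1)\le2\zeta d$. If $d>1$, that probability is trivially at most $d$. Writing $C_{\max}=\max_{0\le i\le K}C_i$, the expected reward is at least
$$EC_I-E\big[C_{\max}(1+2\zeta)\,d\big].$$

By Claim 1(c), $EC_I\ge C^*-\log(K+1)/\beta$. By (G1) and (1), $\|C_{\max}\|_4\le AC^*$. Since $S_I=F-\log\zeta$, (G1) also gives $\|\xi\|_4\le A$, and hence $\|d\|_2\le Ab/l$. Hölder's inequality with exponents $4,4,2$ completes the proof. ∎

### 3.3 Reducing the Number of Mini-Slots

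**Claim 3.** *If $l\le l'$, then $D_l^{\rm th}\ge(l/l')D_{l'}^{\rm th}$.*

*Proof.* Take a threshold scheme with $l'$ mini-slots, and keep the $l$ mini-slots that contribute most to its expected reward. Move each user to the first kept mini-slot at or after its original choice, and silence it if there is none. This preserves monotonicity. A user who won in a kept mini-slot still wins, and any new reward is nonnegative. ∎

*Proof of Proposition 1.* Taking $A\ge1$, inequality (2) is trivial for $l<l_*$. For $l\ge l_*$, choose
$$\beta=\sqrt{l/l_*}\;\frac{\log(K+1)}{C^*}.$$
Then $b\le\sqrt{l\,l_*}$, and Claim 2 gives (2).

In particular, $\lceil4A^2l_*\rceil$ mini-slots attain $C^*/2$. Claim 3 now gives $D_l^{\rm th}\ge c\min\{1,l/l_*\}C^*$, which implies (3). ∎

## 4 Users with a Common Factor

In this section,
$$C_i=\mu_i+\tau_iZ+s_iY_i,\qquad \tau_i,s_i>0,\tag{4}$$
where $Z,Y_1,\dots,Y_K$ are independent standard normal variables. The factor $Z$ is not announced to the users. Put
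$$\tau=\max_i\tau_i,\qquad\kappa=\max_i\frac{s_i^2}{\tau_i},\qquad B=E\max_i(\mu_i+\tau_iZ)^+ .$$
Note that $B\le\max_i\mu_i+\phi_0\tau$.

We also allow *capture of order $m$*. If at most $m$ users transmit, the receiver decodes one of them, for example the strongest, and that user wins. The case $m=1$ is our basic model, and $m=2$ is the capture model of [3].

**Theorem 1.** *For the network (4), with any $K$ and $l$,*
$$D_l^{\rm th}\le B+\phi_0\kappa l.\tag{5}$$
*With capture of order $m$, every scheme has expected reward at most*
$$B+2\phi_0\kappa lm+\sqrt{2\tau\kappa lm}.\tag{6}$$

The term $\mu_W+\tau_WZ$ contributes at most $B$ to the expected reward. It remains to bound the *private gain* $E[s_WY_W;\ \text{some user wins}]$.

The tool is the Gaussian score identity. Let $f$ be a bounded measurable function of $C_i$ and of the private randomness of user $i$. Then $p(z)=E[f\mid Z=z]$ is smooth, and differentiating the Gaussian density gives
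$$E[s_iY_if\mid Z=z]=\frac{s_i^2}{\tau_i}\,p'(z).\tag{7}$$
Thus a rule that selects large values of $Y_i$ is necessarily sensitive to $Z$.

### 4.1 Threshold Schemes

**Claim 4.** *Without capture, the private gain of a threshold scheme is at most $\phi_0\kappa l$.*

*Proof.* Let $p_{ij}(z)=\Pr(T_i\le j\mid Z=z)$, with $p_{i0}=0$. These functions are nondecreasing. Given $Z=z$, the users are independent. By (7), the conditional private gain in mini-slot $j$ is
$$\sum_i\frac{s_i^2}{\tau_i}\big(p_{ij}'-p_{i,j-1}'\big)\prod_{k\ne i}(1-p_{kj})
\ \le\ \kappa\,\frac{d}{dz}\Big[1-\prod_k(1-p_{kj})\Big].$$
The expression in brackets is nondecreasing and lies in $[0,1]$. Integrating against $\phi(z)\le\phi_0$ therefore gives at most $\phi_0\kappa$. Now sum over $j$. ∎

### 4.2 General Schemes and the Capture Effect

A rule that is not monotone can reuse one mini-slot in many ranges of $Z$. We therefore apply the preceding argument locally.

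**Claim 5.** *With capture of order $m$, the private gain of any scheme is at most $2\phi_0\kappa lm+\sqrt{2\tau\kappa lm}$.*

*Proof.* Fix $w>0$ and partition the line into cells $(r-w,r]$, with $r\in w\mathbb Z$. Let $r(Z)$ be the right endpoint of the cell containing $Z$. By the symmetry of $Z$, $E[r(Z)-Z]=w/2$.

Call user $i$ *high* if $C_i\ge\mu_i+\tau_ir(Z)$. A user who is not high has $s_iY_i\le\tau(r(Z)-Z)$. Such winners contribute at most $\tau w/2$.

Now fix a cell $(r-w,r]$ and a mini-slot $j$. Define
$$\mathcal E_i=\{T_i=j,\ C_i\ge\mu_i+\tau_ir\},\qquad p_i(z)=\Pr(\mathcal E_i\mid Z=z).$$
Let $N$ count the events $\mathcal E_k$ that occur, and let $N_{-i}$ count those with $k\ne i$.

For $z$ in the cell, $Y_i\ge0$ on $\mathcal E_i$, so $p_i'(z)\ge0$. If a high user $i$ wins in mini-slot $j$, then $\mathcal E_i$ occurs and $N_{-i}\le m-1$. By (7), the conditional private gain from such winners is at most
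$$\kappa\sum_ip_i'(z)\Pr(N_{-i}\le m-1\mid Z=z)=\kappa\,\frac d{dz}E[\min\{N,m\}\mid Z=z].$$
The equality holds because the partial derivative of $E\min\{N,m\}$ with respect to $p_i$ is $\Pr(N_{-i}\le m-1)$.

Integrating against $\phi$ over the cell gives at most $\kappa m$ times the supremum of $\phi$ on the cell. These suprema sum to
$$2\sum_{n\ge0}\phi(nw)\le2\phi_0+\frac1w .$$
The private gain is thus at most $\tau w/2+\kappa lm(2\phi_0+1/w)$. Take $w=\sqrt{2\kappa lm/\tau}$. ∎

Theorem 1 follows from Claims 4 and 5.

### 4.3 Equally Correlated Users

**Corollary 1.** *Let all users have mean $\mu\ge0$, variance $\sigma^2>0$ and pairwise correlation $\rho\in(0,1)$, none of which depends on $K$.*

(i) *For all $K$ and $l$,*
$$D_l^{\rm th}\le\mu+\sigma\,\frac{\rho+l(1-\rho)}{\sqrt{2\pi\rho}}.$$
*The coefficient of $l$ is exact: for each fixed $l$,*
$$\liminf_{K\to\infty}D_l^{\rm th}\ge\frac{\sigma l(1-\rho)}{\sqrt{2\pi\rho}}.$$

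(ii) *For fixed $l$, $D_l$ is bounded in $K$. As $K\to\infty$, $D_l/C^*\to0$ if $l=o(\sqrt L)$, and $D_l^{\rm th}/C^*\to1$ if $l/\sqrt L\to\infty$.*

*Proof.* This is the network (4) with $\tau_i=\tau=\sigma\sqrt\rho$ and $s_i=s=\sigma\sqrt{1-\rho}$. The upper bound in (i) follows from (5). By (G3), $C^*\sim s\sqrt{2L}$, so $l_*$ has order $\sqrt L$. Part (ii) follows from (6) and (2).

For the lower bound in (i), fix $\delta>0$ and set
$$u_j=\mu+s\Big(b_K+\frac{(l-j)\delta}{\sqrt{2L}}\Big),\qquad 1\le j\le l.$$
Each user takes the first $j$ with $C_i>u_j$, and is silent if there is none. Given the $Y_i$, the strongest user wins whenever $Z$ lies in one of $l$ disjoint intervals, each of length
$$\frac s\tau\min\Big\{Y_{(1)}-Y_{(2)},\ \frac{\delta}{\sqrt{2L}}\Big\}.$$
By (G3), the endpoints of these intervals tend to zero in probability. Each win pays at least $sb_K$. Fatou's lemma and (G3) give $\liminf D_l^{\rm th}\ge\phi_0\kappa l(1-e^{-\delta})$. Let $\delta\to\infty$. ∎

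*Remark.* With $\rho=0.1$ and one threshold per user, the gain over $\mu$ is below $1.27\sigma$ for every $K$. A central scheduler gains more than this from seven such users.

## 5 Arbitrarily Correlated Users

We now take the worst case over all networks. Our main results are the following.

**Theorem 2.** *There are positive absolute constants $c$, $A$ and $K_0$ such that the following hold for $K\ge K_0$.*

(i) *If $1\le l\le\log K$, then*
$$c\sqrt{\frac l{\log K}}\le R^{\rm th}(K,l)\le R(K,l)\le A\sqrt{\frac l{\log K}}.$$

(ii) *If $\log K\le l\le\sqrt K$, then*
$$c\sqrt{\frac{\log K}l}\le1-R^{\rm th}(K,l)\le A\sqrt{\frac{\log K}l},\qquad 1-R(K,l)\ge c\,\frac{\log K}l.$$

*Moreover, as $K\to\infty$, each of $R$ and $R^{\rm th}$ tends to one if and only if $l/\log K\to\infty$.*

**Theorem 3.** *If $l\to\infty$ and $l/\log K\to0$, then*
$$R^{\rm th}(K,l)=(1+o(1))\sqrt{\frac{l}{\pi\log K}}.$$
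*This value is attained asymptotically by the network $C_i=\sqrt l\,Z+Y_i$.*

### 5.1 The Order of the Ratio

For the network $C_i=\sqrt l\,Z+Y_i$, Theorem 1 and (G3) give
$$D_l^{\rm th}\le2\phi_0\sqrt l,\qquad D_l\le(3\phi_0+\sqrt2)\sqrt l,\qquad C^*\ge EY_{(1)}\sim\sqrt{2L}.\tag{8}$$
When $l\ge L$, we need a different converse, which counts collisions. It is proved in Appendix A.

**Claim 6.** *Let $K\ge K_0$, $L\le l\le\sqrt K$, $0<h\le1$ and $\mu\ge1$. Consider the network*
$$C_i=\mu+Z+\frac h{\sqrt L}\,Y_i .$$
*Every threshold scheme has expected reward at most $C^*-c\min\{h,L/(lh)\}$. If $h=1$, this holds for every scheme.*

*Proof of Theorem 2.* The upper bound in (i) follows from (8). For the lower bound, take any network. If $\sigma/C^*\ge\sqrt{l/L}$, use (1). Otherwise, use (3).

The upper bound on $1-R^{\rm th}$ in (ii) follows from (2), since $l_*\le AL$. It holds for all $l$. For the lower bounds, apply Claim 6 with $\mu=1$, and note that $C^*\le\mu+3$ in that network. Take $h=\sqrt{L/l}$ for threshold schemes and $h=1$ for general schemes.

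The last assertion follows from these bounds, because both ratios are nondecreasing in $l$. ∎

*Remark.* The orders in Theorem 2 do not rely on capacities that are often negative. Fix $\lambda>0$ and allow only networks with $\mu_i\ge\lambda\sigma$ for all $i$. Adding this mean to the network in (8) increases the bounds on $D_l^{\rm th}$ and $D_l$ by at most $\lambda\sqrt{2l}$. In Claim 6, take $\mu=1+2\lambda$. Theorem 2 then holds with constants depending on $\lambda$.

### 5.2 Extracting a Common Factor

The upper bound in Theorem 3 follows from (8). For the lower bound, we show that any network with a small ratio contains a group of users that shares a common factor and retains almost all of $C^*$. We then construct a scheme for this group.

Suppose the lower bound fails. Then there is a sequence of networks, with $l\to\infty$ and $l/L\to0$, which after scaling satisfies
$$C^*=M:=\sqrt{2L/l}\to\infty,\qquad\limsup D_l^{\rm th}<2\phi_0 .\tag{9}$$
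Since $2\phi_0<1$, we may assume that $D_l^{\rm th}\le1$. By (1), $\mu_i\le1$ and $\sigma\le\sqrt{2\pi}$. Writing $X_i=C_i-\mu_i$, it follows that
$$M-2\le E\max_iX_i\le M.$$

**Claim 7.** *Along a subsequence, there are a constant $\tau>0$ and a set of users, relabeled $1,\dots,K'$, such that*
$$X_i=a_i(Z+V_i),\qquad 1\le i\le K'.$$
*Here $Z$ is standard normal, $V$ is a centered Gaussian vector independent of $Z$, and $V_1=0$. Moreover,*
$$\max_i|a_i-\tau|\to0,\qquad\omega:=\max_i\|V_i\|_2\to0,\qquad M_V:=E\max_iV_i\sim M/\tau.$$

*Proof.* Fix $\varepsilon>0$, and measure the distance between users by $\|X_i-X_k\|_2$. Suppose $N$ users are pairwise more than $\varepsilon$ apart. By (G2), their centralized capacity is at least $c\varepsilon\sqrt{\log N}$. Choose $N=N(\varepsilon)$ so that this exceeds $2$. These users have $l_*\le1+\sqrt{2\pi}\log(N+1)$, so for large $l$, (2) gives a scheme for them alone with expected reward above $1$. This is impossible.

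Hence, for large $l$, fewer than $N$ balls of radius $\varepsilon$, centered at users, cover all users. By (G1), the users in one of these balls satisfy
$$E\max_i X_i\ge M-2-\sigma\sqrt{2\log N}.$$
Let $\varepsilon$ tend to zero sufficiently slowly along the sequence. Keep only this ball and label its center $1$. We obtain $K'\le K$ users with
$$\max_i\|X_i-X_1\|_2\to0,\qquad E\max_iX_i\sim M.$$

Let $\sigma'$ be their largest standard deviation. Applying (3) to these users, and using $lM^2=2L$, gives
$$1\ge c\min\{M,1/\sigma'\}.$$
So $\sigma'$ is bounded away from zero. It is also bounded above, and we may pass to a subsequence on which $\|X_1\|_2\to\tau>0$.

Set $Z=X_1/\|X_1\|_2$, $a_i=E[X_iZ]$ and $V_i=X_i/a_i-Z$. Then $a_i\to\tau$ uniformly. The variable $a_iV_i$ is the component of $X_i-X_1$ orthogonal to $Z$. Thus $V$ is independent of $Z$, $V_1=0$ and $\omega\to0$.

Finally, $E\max_ia_iV_i$ differs from $E\max_iX_i$ by $O(1)$. Since $\max_iV_i\ge0$, it also lies between $M_V\min_ia_i$ and $M_V\max_ia_i$. Therefore $M_V\sim M/\tau$. ∎

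### 5.3 The Exact Constant

From now on only these $K'$ users take part. Fix $\theta\in(0,1)$. For $\beta\ge0$, consider the race of Section 2.2 with $x_i=\beta V_i$, and let
$$g(\beta)=EV_I .$$
This is the expected Gibbs average of $V$; see [11] for a general study of such averages. It is the derivative of the smooth convex function
$$\psi(\beta)=E\log\Big(\frac1{K'}\sum_ie^{\beta V_i}\Big).$$
In particular, $g$ is continuous and nondecreasing.

In the scheme below, each mini-slot of the race succeeds with probability about $\phi_0/\beta$ and then pays about $\tau g(\beta)$. We therefore need $g(\beta)/\beta$ to be large.

**Claim 8.** *One can choose $\beta$ along the sequence so that*
$$\frac\beta l\to\infty,\qquad g(\beta)\ge\frac\theta2M_V,\qquad\frac{l\,g(\beta)}\beta\ge\frac{1-o(1)}{\tau^2(1+\theta^2)}.$$

*Proof.* Let $\beta_1=2L/M_V$. Then $\psi(0)=0$ and $\psi(\beta_1)\ge\beta_1M_V-\log K'\ge L$.

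Choose $\beta$ to maximize $g(\beta)/\beta$ on $[\theta\beta_1,\beta_1]$, and call the maximum $\gamma$. On $[0,\theta\beta_1]$, monotonicity gives $g\le\gamma\theta\beta_1$. Hence
$$L\le\int_0^{\beta_1}g\ \le\ \gamma\theta^2\beta_1^2+\frac\gamma2(1-\theta^2)\beta_1^2=\frac\gamma2(1+\theta^2)\beta_1^2 .$$
That is,
$$\gamma\ge\frac{M_V^2}{2L(1+\theta^2)}.$$
Since $M_V^2\sim2L/(l\tau^2)$, the third assertion follows. The second follows from $g(\beta)=\gamma\beta\ge\gamma\theta\beta_1$. The first follows from $\beta/l\ge\theta M^2/M_V\to\infty$. ∎

*Proof of Theorem 3.* Consider the following threshold scheme.

- User 1 knows $Z$ from its own capacity. It takes mini-slot 1 if $Z>\theta$, and is silent otherwise.
- Each user $i\ge2$ computes the score
$$\beta X_i/a_i+G_i=\beta Z+(\beta V_i+G_i).$$
It takes the first $j\in\{2,\dots,l\}$ for which its score exceeds
$$t_j=EF+\frac{l-j}\theta,\qquad\text{where } F=\log\sum_{k=1}^{K'}e^{\beta V_k}.$$
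It is silent if there is no such $j$.

User 1 contributes at least
$$E[X_1;Z>\theta]=(\tau+o(1))\phi(\theta).\tag{10}$$

To analyze the other users, give user 1 a fictitious score by the same formula. Condition on $V$ and on the Gumbel variables. This fixes $I,F,\zeta,\Gamma$ and leaves $Z$ standard normal. The top score is $\beta Z+F-\log\zeta$. Consider the values of $Z$ for which it lies in
$$\bigcup_{j=2}^l\big(t_j,\ t_j+\min\{\Gamma,1/\theta\}\big).$$
These values form $l-1$ disjoint intervals, each of length $\min\{\Gamma,1/\theta\}/\beta$.

Define the events
$$\mathcal A=\{|F-EF|\le\theta\beta/3\},\qquad\mathcal B=\{|\log\zeta|\le\theta\beta/3\}.$$
By Claim 8, eventually $l/\theta\le\theta\beta/3$. On $\mathcal A\cap\mathcal B$, all the intervals then lie in $[-\theta,\theta]$, where user 1 is silent.

Suppose $Z$ lies in the interval indexed by $j$, and $V_I>\theta$. Then $I\ne1$, and user $I$ takes mini-slot $j$. All other scores are below $t_j$, so user $I$ wins. Its capacity is at least $a_I(V_I-\theta)$. The users other than user 1 therefore contribute at least
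$$(\tau-o(1))\,\phi(\theta)\,\frac{l-1}\beta\;E\big[(V_I-\theta)^+\min\{\Gamma,1/\theta\}\,1_{\mathcal A}1_{\mathcal B}\big].\tag{11}$$

By Claim 1(a), $\zeta$ is independent of $(V,I)$, and $\Pr(\mathcal B^c)\to0$. By Claim 1(b),
$$E\big[\min\{\Gamma,1/\theta\}1_{\mathcal B}\mid V,I\big]\ge1-e^{-1/\theta}-\Pr(\mathcal B^c)/\theta .$$

The event $\mathcal A$ depends only on $V$. By (G1), $\Pr(\mathcal A^c)\le9\omega^2/\theta^2\to0$ and $\|\max_iV_i\|_2\le M_V+\omega$. The Cauchy–Schwarz inequality gives
$$E\big[(V_I-\theta)^+1_{\mathcal A}\big]\ge g(\beta)-\theta-(M_V+\omega)\Pr(\mathcal A^c)^{1/2}=(1-o(1))\,g(\beta),$$
where the last step uses $g(\beta)\ge\theta M_V/2\to\infty$.

Insert these two bounds in (11), apply Claim 8, and add (10). We obtain
$$\liminf D_l^{\rm th}\ge\phi(\theta)\Big(\tau+\frac{1-e^{-1/\theta}}{\tau(1+\theta^2)}\Big).$$
Neither the subsequence nor $\tau$ depends on $\theta$. Letting $\theta\to0$ gives
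$$\liminf D_l^{\rm th}\ge\phi_0\Big(\tau+\frac1\tau\Big)\ge2\phi_0 .$$
This contradicts (9) and proves the theorem. ∎

## 6 Conclusion

For jointly Gaussian capacities with nonnegative means, the number of mini-slots needed to retain a fixed fraction of the centralized capacity depends strongly on correlation. It is bounded for i.i.d. users. It has order $\sqrt{\log K}$ for identical users with a fixed correlation in $(0,1)$, and order $\log K$ in the worst case. When $1\ll l\ll\log K$, the best guarantee for threshold schemes is asymptotically $\sqrt{l/(\pi\log K)}$, and a single common factor is extremal.

Two questions remain open for rules that are not monotone. We have not determined their leading constant in Theorem 3. For $\log K\le l\le\sqrt K$, we have only placed their worst-case loss between the orders $(\log K)/l$ and $\sqrt{(\log K)/l}$.

## Appendix A: Proof of Claim 6

Put $y=\sqrt L$ and $s=h/y$. Let $\Delta(z)\ge0$ be the expected difference between $\max_iC_i^+$ and the reward, given $Z=z$. Since $\phi\ge\phi(1)$ on $[0,1]$, it suffices to bound $\int_0^1\Delta$ from below. All probabilities below are conditional on $Z=z$.

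Call user $i$ *strong* if $Y_i\ge y$. This has probability at most $e^{-L/2}\le1/l$. Let
$$\alpha_{ij}=\Pr(T_i=j,\ Y_i\ge y),\qquad q_{ij}=\Pr(T_i>j).$$
The probability that user $i$ is strong and wins in mini-slot $j$ is
$$P_{ij}=\alpha_{ij}\prod_{k\ne i}q_{kj}\le\frac1l .$$
Put $P_j=\sum_iP_{ij}$ and $P=\sum_jP_j\le1$.

**Few strong winners.** Suppose $\int_0^1P\le0.8$. By (G3), for $K\ge K_0$ the event $\max_iY_i\ge1.2y$ has probability at least $0.9$. If it occurs and no strong user wins, then for $z\in[0,1]$ the loss is at least $0.2sy=0.2h$. Hence $\int_0^1\Delta\ge0.02h$, as required. From now on assume $\int_0^1P>0.8$.

**Successes force collisions.** The probability that exactly the two users $i<k$ transmit, in mini-slot $j$, and that both are strong, is
$$\alpha_{ij}\alpha_{kj}\prod_{r\ne i,k}q_{rj}\ge P_{ij}P_{kj}.$$
These events are disjoint, and for $z\in[0,1]$ each causes a loss of at least $1$. Since $\sum_{i,j}P_{ij}^2\le1/l$,
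$$\Delta(z)\ge\frac12\Big(\sum_jP_j(z)^2-\frac1l\Big).\tag{12}$$

**Most strong winners use active mini-slots.** Define
$$\Lambda_j(z)=\sum_i\Pr(T_i\le j,\ Y_i\ge y),\qquad N_j(z)=\sum_i\Pr(T_i\le j).$$
Both are nondecreasing in $j$. Call mini-slot $j$ *active* at $z$ if $\Lambda_j(z)\ge0.1$ and $N_j(z)<12$. Let $J_j$ be the set of $z\in[0,1]$ at which it is active.

The mini-slots with $\Lambda_j<0.1$ form an initial segment. By the union bound, they contribute at most $0.1$ to $P$.

The mini-slots with $N_j\ge12$ form a final segment. If it is nonempty, let $j_0$ be its first index. A win in this segment requires that at most one user has $T_i\le j_0$. The number of such users is a sum of independent indicators with mean $N_{j_0}\ge12$. By Chebyshev's inequality, this event has probability at most
$$\frac{N_{j_0}}{(N_{j_0}-1)^2}\le\frac{12}{121}<0.1.$$
Consequently,
$$\sum_j\int_{J_j}P_j\ge0.6.\tag{13}$$

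**Each mini-slot is active on a short interval.** Increasing $z$ by $st$ has the same effect on $C_i$ as shifting $Y_i$ by $t$. For $t\ge0$, the Gaussian likelihood ratio gives
$$N_j(z+st)=\sum_iE\big[1_{\{T_i\le j\}}e^{tY_i-t^2/2}\mid Z=z\big]\ge e^{ty-t^2/2}\Lambda_j(z).$$
Take $K_0$ large enough that $L\ge56$. If $z\in J_j$ and $10/y\le t\le y$, the right side is at least $0.1e^5>12$. Thus $N_j>12$ throughout $[z+10h/L,\ z+h]$.

For a threshold scheme, $N_j$ is nondecreasing in $z$, so it stays above $12$ beyond this interval. For an arbitrary scheme with $h=1$, the interval already reaches the end of $[0,1]$. In both cases, $J_j$ has diameter at most $10h/L$.

By (13) and the Cauchy–Schwarz inequality,
$$\int_0^1\sum_jP_j^2\ge\frac{0.36}{\sum_j|J_j|}\ge\frac{0.036\,L}{lh}.$$
Since $L\ge56$ and $h\le1$, we have $1/l\le0.018L/(lh)$. Inequality (12) now gives $\int_0^1\Delta\ge0.009L/(lh)$. ∎
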